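# A Square-Root Law for Hyperparameter Uncertainty in Gaussian Meta-learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Jose, Park and Simeone bound the minimum excess meta-risk of Bayesian meta-learning by a sum of two mutual informations. They interpret the first, $I(U;\mathbf Z_{1:N})/(Nm)$, as the uncertainty due to the hyperparameter $U$ after $N$ tasks with $m$ samples each. This paper determines how far their bound can be improved to one that holds separately at each level of the hierarchy. We compare the first term with the excess log-loss that is actually caused by not knowing $U$. For hierarchical Gaussian regression with signal-to-noise ratio $S$, we find the largest ratio between the two over all parameter dimensions, prior covariances and input distributions. For scalar targets and $m\gtrsim\sqrt S$, it is $\sqrt S$ up to logarithmic factors. For targets of any fixed dimension at least three, it is $\sqrt S+S/m$ for every $m$, again up to logarithmic factors. For targets of unrestricted dimension, it is $S$ up to universal constants.

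## 1 Introduction

**Epistemic uncertainty in meta-learning.** In Bayesian meta-learning, a hyperparameter $U$ determines the prior of the model parameter $W$ of each task. The learner sees data $\mathbf Z_{1:N}$ from $N$ tasks and data $\mathbf Z$ from a new task, with $m$ samples per task. It then predicts a target $Y$ of the new task from an input $X$. Its excess log-loss over a predictor that knows $W$ is the **minimum excess meta-risk (MEMR)**. Jose et al. (2022, Theorem 4.2) prove that

$$
\mathrm{MEMR}_{\log}\le \frac{I(U;\mathbf Z_{1:N})}{Nm}+\frac{I(W;\mathbf Z|U)}{m}. \tag{1}
$$

They use the first term, the **hyperparameter sensitivity**, to quantify the uncertainty about $U$ and to judge when further tasks stop being useful.

**Separating the two levels.** The MEMR itself splits exactly into two parts,

$$
\mathrm{MEMR}_{\log}=\underbrace{I(Y;U|X,\mathbf Z,\mathbf Z_{1:N})}_{\text{due to not knowing }U}+\underbrace{I(Y;W|X,\mathbf Z,U)}_{\text{remaining when }U\text{ is known}} . \tag{2}
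$$

Only the first part can be reduced by more tasks. The second part is at most the second term of (1) (Xu and Raginsky, 2022). The natural strengthening of (1) is therefore

$$
\mathrm{MEMR}_{\log}\le \kappa\,\frac{I(U;\mathbf Z_{1:N})}{Nm}+I(Y;W|X,\mathbf Z,U), \tag{3}
$$

ideally with $\kappa=1$. Unlike (1), this bound becomes exact when the hyperparameter sensitivity vanishes.

Some restriction on the model is needed, for a reason that goes back to Robbins (1956). Let $m=1$ and $Y\sim\mathrm{Bern}(W)$, and let $U$ decide whether $W=1/2$ or $W$ is uniform on $\{0,1\}$. Then $I(U;\mathbf Z_{1:N})=0$, although the first part of (2) is positive. We study hierarchical Gaussian regression, which contains the sinusoidal example of Jose et al. (2022) and has no such failure of identifiability.

**Contributions.** Let $S$ be the signal-to-noise ratio (SNR) of the task-specific signal.

1. We prove (3) with $\kappa=O(\sqrt{S\ell}+S\ell/m)$, where $\ell$ is logarithmic in $S$, $m$ and the dimension of the target. The bound is uniform over the parameter dimension, the hyperprior covariance and the input distribution.
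2. We show that this is optimal up to the factors $\ell$. For scalar targets this holds when $m\ge\sqrt S/8$, and for three-dimensional targets it holds for all $m$.
3. We show that the square-root law fails for high-dimensional targets. The best constant valid in all target dimensions lies between $S/150$ and $88S$, for every $m$ and $N$.

We also give a scalar model with isotropic priors in which not knowing $U$ costs $0.1$ nats, although the hyperparameter sensitivity is $O(1/m)$.

## 2 Related Work

**Information-theoretic analysis of excess risk.** The single-task form of (1) is due to Xu and Raginsky (2022), and Hafez-Kolahi et al. (2021) give rate-distortion lower bounds for a single task. Futami and Iwata (2023) refine (1) into an identity by subtracting conditional mutual informations between samples and between tasks. That identity does not bound the first part of (2) by a multiple of the hyperparameter sensitivity. Jeon et al. (2024) separate the two levels for the loss averaged over all tasks and sample positions. The MEMR concerns the single position $m+1$, and $\kappa$ measures how far this position can depart from the average. We know of no earlier upper or lower bound on $\kappa$ for Gaussian regression.

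**Meta-learning in linear regression.** Lucas et al. (2021) prove minimax lower bounds. Konobeev et al. (2021) give matching bounds on the squared-error cost of an unknown prior mean, for a fixed design and in terms of the design matrices. We consider the worst case over random designs, and our upper bound uses the independence of the inputs.

**Ridge regression with random design.** The peak of the test error at the interpolation threshold is well understood for isotropic inputs (Krogh and Hertz, 1992; Hastie et al., 2022). It is the mechanism behind our $\sqrt S$ lower bound. For general bounded inputs, the leave-one-out arguments of Zhang (2003) and Mourtada and Rosasco (2022) lose a factor $1+S$, or its square, in our notation. We combine an exchangeability argument of this type with a second estimate to reach $\sqrt S$. Lemma A.2 is an elementary substitute for a matrix Chernoff bound (Tropp, 2012).

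**Secret sharing and span programs.** Our high-dimensional example is a noise-tolerant real analogue of threshold secret sharing (Shamir, 1979). Its analysis by a primal and a dual witness follows the theory of span programs (Reichardt, 2009). Integrating product vectors over a parameter is a device that Belovs (2015) uses for the quantum adversary bound.

## 3 Problem Setting

Logarithms are natural, $\mathbf I$ is the identity matrix, and $\preceq$ is the positive semidefinite order. For matrices, $\|\cdot\|$ is the operator norm.

### 3.1 Hierarchical Gaussian Regression

Let $U\sim\mathcal N(0,\Sigma_U)$ in $\mathbb R^d$. Given $U$, each task independently draws $W\sim\mathcal N(U,\Sigma_W)$. A sample of the task is a pair $Z=(X,Y)$ with

$$
Y=XW+\xi,\qquad \xi\sim\mathcal N(0,\mathbf I_p).
$$

The inputs $X$ are bounded $p\times d$ feature matrices. They are i.i.d. across samples and tasks, and independent of the parameters and of the i.i.d. noise. Each of the $N\ge1$ meta-training sets $\mathbf Z_1,\dots,\mathbf Z_N$ has $m\ge1$ samples. The meta-test task supplies $m$ samples $\mathbf Z$ and a further sample $(X,Y)$.

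**Definition 3.1.** For $S\ge1$, the class $\mathcal G(S,p)$ consists of all such models with $X\Sigma_WX^\top\preceq S\,\mathbf I_p$ almost surely. The dimension $d$ and the covariance $\Sigma_U$ are unrestricted.

### 3.2 Hyperparameter Uncertainty

Under the log-loss, $\mathrm{MEMR}_{\log}=H(Y|X,\mathbf Z,\mathbf Z_{1:N})-H(Y|X,W)$ (Jose et al., 2022, Proposition 4.1). Adding and subtracting $H(Y|X,\mathbf Z,U)$ gives (2).

**Definition 3.2.** The **hyperparameter uncertainty** is

$$
\mathrm{HU}:=I(Y;U|X,\mathbf Z,\mathbf Z_{1:N}).
$$

The **separation constant** $\kappa=\kappa(S,p,m,N)$ is the smallest number such that every model in $\mathcal G(S,p)$ satisfies (3), that is,

$$
\mathrm{HU}\le\kappa\,\frac{I(U;\mathbf Z_{1:N})}{Nm}.
$$

## 4 Information-Theoretic Analysis of the Hyperparameter Uncertainty

This section bounds $\kappa$ from above and from below. All proofs are in the appendices. Numerical constants have not been optimized.

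### 4.1 Upper Bound

**Theorem 4.1.** *Let $\ell=\lceil\log(9pSm)\rceil$ and*

$$
\bar\kappa=\min\Big\{424\Big(\sqrt{S\ell}+\frac{S\ell}{m}\Big),\;88S\Big\}.
$$

*Every model in $\mathcal G(S,p)$ satisfies*

$$
\mathrm{HU}\le\bar\kappa\,\frac{I(U;\mathbf Z|\mathbf Z_{1:N})}{m}\le\bar\kappa\,\frac{I(U;\mathbf Z_{1:N})}{Nm}. \tag{4}
$$

The square root comes from balancing two estimates. Take $p=1$, and let $V$ and $V+P$ be the predictive variances with and without knowledge of $U$. Then $2\,\mathrm{HU}=\mathbb E\int_V^{V+P}dx/x$. By exchangeability, the part of this integral below a level $\lambda$ is at most about $\lambda$ times the sensitivity. By comparison with a predictor fitted on fewer samples, the part above $\lambda$ is at most about $S\ell/\lambda$ times the sensitivity.

### 4.2 Lower Bounds

The lower bounds reduce to a question about ridge regression. A **design** is a bounded random pair $(g,\Phi)$, where $g\in\mathbb R^p$ and $\Phi$ is a matrix with $p$ rows and $\|\Phi\|^2\le S$. For i.i.d. copies $(g_i,\Phi_i)$, define

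$$
\Psi_n=\mathbb E\min_h\Big\{\|h\|^2+\sum_{i=1}^n\|g_i-\Phi_ih\|^2\Big\}. \tag{5}
$$

This is the Fisher information about a scalar $u$ in $n$ samples $Y_i=g_iu+\Phi_ih+\xi_i$, where $h\sim\mathcal N(0,\mathbf I)$ is task-specific.

**Lemma 4.2.** *If some design has $\Psi_{m+r}\ge\rho\,\Psi_m>0$ for an integer $r\ge1$ and some $\rho>1$, then for every $N$,*

$$
\kappa\ge m(\rho^{1/r}-1)\ge\frac{m\log\rho}{r}.
$$

We therefore need designs in which $h$ can imitate the effect of $u$ on $m$ samples, but not on slightly more. Spherical inputs near the interpolation threshold have this property.

**Theorem 4.3.** *Suppose that $p\ge3$ or $m\ge\sqrt S/8$. Then for every $N$,*

$$
\kappa\ge\frac1{720}\Big(\sqrt S+\frac Sm\Big).
$$

Together with Theorem 4.1, this determines $\kappa$ up to a factor $O(\ell)$, and up to $O(\sqrt\ell)$ when $m\ge\sqrt{S\ell}$. No input distribution has a much sharper interpolation threshold than the spherical one. Indeed, by Lemma 4.2, the expected ridge objective (5) of any design needs at least $m\log 2/\bar\kappa$ additional samples to double.

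### 4.3 Impact of the Target Dimension

The target dimension enters Theorem 4.1 only through $\ell$. This dependence cannot be removed.

**Theorem 4.4.** *If $p\ge(11m)^m$, then for every $S\ge1$ and every $N$,*

$$
\frac{S}{150}\le\kappa\le88S .
$$

The factor $1/m$ in the hyperparameter sensitivity is lost entirely once $\kappa$ is of order $m$. For scalar targets this requires an SNR of order $m^2$, up to logarithms. For high-dimensional targets an SNR of order $m$ is necessary and sufficient. In particular, no argument that is insensitive to $p$ can give a bound sublinear in $S$.

## 5 Example

The proof of Lemma 4.2 uses anisotropic priors and a weak hyperparameter. The $\sqrt S$ gap needs neither. It already occurs with priors of the form used in the experiments of Jose et al. (2022), and with a hyperparameter uncertainty of constant size.

**Proposition 5.1.** *For every integer $m_0\ge1$ there is $m\in\{m_0,\dots,m_0+6\}$ with the following property. For every $N\ge(m_0+2)^2$, some model in $\mathcal G(2m_0^2+1,1)$ with $\Sigma_U=\Sigma_W=\mathbf I$ has*

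$$
\mathrm{HU}\ge0.1\qquad\text{and}\qquad\frac{I(U;\mathbf Z_{1:N})}{Nm}\le\frac{3}{2m}.
$$

The model has about $m$ dense features and many rare ones. Until the number of samples approaches the number of dense features, the task-specific weights of the dense features hide the shared weights of the rare ones. A training task therefore carries little information about $U$, while the prediction of the next sample depends strongly on $U$. The bound (1) remains valid, because the slack in its second term absorbs the excess.

## 6 Conclusion

In Gaussian regression, the bound of Jose et al. (2022) can be made to hold separately at each level, at a price determined by the SNR. The price is about $\sqrt S+S/m$ for targets of fixed dimension at least three, and of order $S$ for targets of unrestricted dimension.

Three questions remain open: whether the logarithmic factors are needed for fixed $p$, the order of $\kappa$ when $p\le2$ and $m<\sqrt S/8$, and the transition between $\sqrt S$ and $S$ as $p$ grows.

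## Appendix A. Proof of Theorem 4.1

### A.1 Reduction to one task

The second inequality in (4) holds because the terms $I(U;\mathbf Z_{t+1}|\mathbf Z_{1:t})$ of the chain rule are non-increasing in $t$ (Jose et al., 2022, proof of Theorem 4.2).

For the first inequality, condition on $\mathbf Z_{1:N}$. The posterior of $U$ is Gaussian. After its known mean is subtracted, the meta-test task again follows a model in $\mathcal G(S,p)$, with a different $\Sigma_U$. For a single task with samples $Z_1,Z_2,\dots$, put

$$
J_n=2I(U;Z_1,\dots,Z_n),\qquad \delta_n=J_{n+1}-J_n=2I(Y;U|X,Z_1,\dots,Z_n).
$$

It suffices to prove, for every model in the class, that

$$
\delta_m\le\bar\kappa\,J_m/m. \tag{6}
$$

Averaging (6) over $\mathbf Z_{1:N}$ gives (4).

**Matrix facts.** For $M\succeq0$, write $\operatorname{ld}M=\log\det(\mathbf I+M)$. This function is monotone and subadditive, and it satisfies

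$$
\operatorname{ld}(tM)\le\max\{1,t\}\operatorname{ld}M,\qquad \operatorname{tr}M(\mathbf I+M)^{-1}\le\operatorname{ld}M\le\operatorname{tr}M .
$$

The difference $\log\det(V+P)-\log\det V=\operatorname{ld}(P^{1/2}V^{-1}P^{1/2})$ is non-increasing in $V\succ0$. By Weyl's inequality, $M\mapsto\operatorname{tr}f(M)$ is monotone whenever the scalar function $f$ is.

**Gaussian formulas.** Write $Y_i=G_iu+\Phi_ih+\xi_i$, where $u,h$ are independent standard normal vectors, $G_i=X_i\Sigma_U^{1/2}$ and $\Phi_i=X_i\Sigma_W^{1/2}$. Then $\|\Phi_i\|^2\le S$. Define

$$
C_n=\Big(\mathbf I+\sum_{i\le n}\Phi_i^\top\Phi_i\Big)^{-1},\qquad\Theta_n=C_n\sum_{i\le n}\Phi_i^\top G_i .
$$

Completing the square gives, for every $d\times d$ matrix $\Theta$,

$$
Q_n(\Theta):=\Theta^\top\Theta+\sum_{i\le n}(G_i-\Phi_i\Theta)^\top(G_i-\Phi_i\Theta)
=F_n+(\Theta-\Theta_n)^\top C_n^{-1}(\Theta-\Theta_n), \tag{7}
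$$

where $F_n=Q_n(\Theta_n)$. By the Woodbury identity, $F_n=\mathbf G^\top(\mathbf I+\mathbf\Phi\mathbf\Phi^\top)^{-1}\mathbf G$, where $\mathbf G$ and $\mathbf\Phi$ stack the $G_i$ and the $\Phi_i$. So $u$ has posterior covariance $(\mathbf I+F_n)^{-1}$, and

$$
J_n=\mathbb EL_n,\qquad L_n:=\operatorname{ld}F_n .
$$

Given $u$ and the $n$ samples, $h$ has covariance $C_n$, and its mean is $-\Theta_nu$ plus a function of the samples. For a fresh input $(G,\Phi)$, set

$$
V_n=\mathbf I+\Phi C_n\Phi^\top,\qquad P_n=(G-\Phi\Theta_n)(\mathbf I+F_n)^{-1}(G-\Phi\Theta_n)^\top .
$$

The predictive covariance is $V_n$ when $U$ is known and $V_n+P_n$ when it is not. Since $V_n\preceq2S\,\mathbf I$,

$$
\delta_n=\mathbb E\big[\log\det(V_n+P_n)-\log\det V_n\big]\ge\mathbb E\operatorname{ld}\big(P_n/(2S)\big). \tag{8}
$$

### A.2 Three lemmas

**Lemma A.1.** $\mathbb E\operatorname{tr}\big[V_m^{-1}-(V_m+P_m)^{-1}\big]\le J_{m+1}/(m+1)$.

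*Proof.* Given $m+1$ inputs, let $K_0$ and $K_1$ be the covariance matrices of the stacked targets with and without conditioning on $U$. Then $\mathbf I\preceq K_0\preceq K_1$. The last diagonal blocks of $K_0^{-1}$ and $K_1^{-1}$ are $V_m^{-1}$ and $(V_m+P_m)^{-1}$. By exchangeability, the left side of the claim equals $\mathbb E\operatorname{tr}(K_0^{-1}-K_1^{-1})/(m+1)$. The function $\log x+1/x$ is non-decreasing on $[1,\infty)$, so

$$
\operatorname{tr}(K_0^{-1}-K_1^{-1})\le\log\det K_1-\log\det K_0=L_{m+1}.\qquad\blacksquare
$$

Let $\Gamma=\mathbb E\,\Phi^\top\Phi$ and $M_n=\Gamma^{1/2}C_n\Gamma^{1/2}$, and put $\mu_q(n)=\mathbb E\operatorname{tr}M_n^q$.

**Lemma A.2.** *For integers $q\ge1$ and $n\ge0$,*

$$
\mu_{q+1}(n)\le pS\,\frac{(2S)^q\,q!}{(n+1)^q}.
$$

*Proof.* By the Woodbury identity, with $\Phi=\Phi_{n+1}$,

$$
M_n-M_{n+1}=\Gamma^{1/2}C_n\Phi^\top V_n^{-1}\Phi C_n\Gamma^{1/2}.
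$$

Hence $M_{n+1}\preceq M_n$, and the mean of this difference given the first $n$ inputs is at least $M_n^2/(2S)$.

Let $v$ be a unit eigenvector of $M_{n+1}$ with eigenvalue $\sigma$. Jensen's inequality gives $v^\top M_n^{q-1}v\ge(v^\top M_nv)^{q-1}\ge\sigma^{q-1}$. Multiplying by $\sigma$ and summing over an eigenbasis yields $\operatorname{tr}M_{n+1}^q\le\operatorname{tr}(M_n^{q-1}M_{n+1})$. Therefore

$$
\mu_q(n+1)\le\mu_q(n)-\frac{\mu_{q+1}(n)}{2S},\qquad\text{and so}\qquad\sum_{j\ge n}\mu_{q+1}(j)\le2S\,\mu_q(n).
$$

Iterating, and using that $\mu_{q+1}$ is non-increasing, we get

$$
(2S)^q\mu_1(0)\ge\sum_{0\le j_1\le\dots\le j_q\le n}\mu_{q+1}(j_q)\ge\binom{n+q}{q}\mu_{q+1}(n).
$$

Finally, $\mu_1(0)=\operatorname{tr}\Gamma\le pS$ and $\binom{n+q}q\ge(n+1)^q/q!$. $\blacksquare$

**Lemma A.3.** *There are an index $k<m$ with $\delta_k\le4J_m/m$ and a random matrix $B$ with $0\preceq B\preceq S\,\mathbf I$ such that, for a common fresh input,*

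$$
P_m\preceq2P_k+2B,\qquad\mathbb E\operatorname{tr}B\le SJ_m\min\{1,\,45\ell/m\}.
$$

*Proof.* There are at least $m/4$ integers $k$ with $\lfloor m/4\rfloor\le k\le\lceil m/2\rceil-1$, and the corresponding $\delta_k$ sum to at most $J_m$. Fix one with $\delta_k\le4J_m/m$. Note that $2k<m$.

By (7),

$$
F_k+(\Theta_m-\Theta_k)^\top C_k^{-1}(\Theta_m-\Theta_k)=Q_k(\Theta_m)\preceq Q_m(\Theta_m)=F_m .
$$

So $F_k\preceq F_m$. Also, the matrix $T=C_k^{-1/2}(\Theta_m-\Theta_k)(\mathbf I+F_m)^{-1/2}$ satisfies $T^\top T\preceq F_m(\mathbf I+F_m)^{-1}$. Thus $\|T\|\le1$ and $\operatorname{tr}T^\top T\le L_m$. Define

$$
B=\Phi C_k^{1/2}TT^\top C_k^{1/2}\Phi^\top\preceq S\,\mathbf I .
$$

Write $G-\Phi\Theta_m=(G-\Phi\Theta_k)-\Phi(\Theta_m-\Theta_k)$. The inequality $(a-b)(a-b)^\top\preceq2aa^\top+2bb^\top$, together with $F_k\preceq F_m$, gives $P_m\preceq2P_k+2B$. Averaging first over the fresh input,

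$$
\mathbb E\operatorname{tr}B\le\mathbb E\big[\|M_k\|\,L_m\big].
$$

Since $\|M_k\|\le S$, this is at most $SJ_m$. That completes the proof when $m<4$.

Now let $m\ge4$, so that $k\ge1$ and $k\ge m/8$. We must decouple $M_k$ from $L_m$. Let $\Theta'$ and $F'$ be computed from the inputs with indices in $\mathcal K=\{k+1,\dots,2k\}$. For $i\le m$ outside $\mathcal K$, let $P_i'$ be the corresponding version of $P_k$, with input $i$ as the fresh input. From $F_m\preceq Q_m(\Theta')$ and subadditivity,

$$
L_m\le\operatorname{ld}F'+\sum_{i\le m,\ i\notin\mathcal K}\operatorname{ld}P_i' .
$$

By (8), the means of the terms on the right sum to at most $J_k+2Sm\delta_k\le9SJ_m$. Each term is independent of some $k-1$ of the first $k$ inputs, and omitting the remaining input can only increase $M_k$. Consequently

$$
\mathbb E\big[\operatorname{tr}(M_k^{\ell+1})\,L_m\big]\le9SJ_m\,\mu_{\ell+1}(k-1).
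$$

Take $\tau=2eS\ell/k\le44S\ell/m$, and use $\|M_k\|\le\tau+\tau^{-\ell}\operatorname{tr}M_k^{\ell+1}$. Lemma A.2 gives $\tau^{-\ell}\mu_{\ell+1}(k-1)\le pSe^{-\ell}$. Since $e^\ell\ge9pSm$,

$$
\mathbb E\big[\|M_k\|\,L_m\big]\le\big(\tau+9pS^2e^{-\ell}\big)J_m\le45S\ell\,J_m/m.\qquad\blacksquare
$$

### A.3 Proof of (6)

Let $0<\lambda\le m/2$. The function $\log x+\lambda/x-\log(x+\lambda)$ is decreasing on $(0,\infty)$. Comparing its traces at $V_m+P_m$ and at $V_m$, and using $V_m+\lambda\mathbf I\succeq\lambda\mathbf I$, gives

$$
\log\det(V_m+P_m)-\log\det V_m\le\lambda\operatorname{tr}\big[V_m^{-1}-(V_m+P_m)^{-1}\big]+\operatorname{ld}(P_m/\lambda).
$$

Take expectations and apply Lemma A.1:

$$
\delta_m\le\frac{\lambda(J_m+\delta_m)}{m+1}+\mathbb E\operatorname{ld}(P_m/\lambda). \tag{9}
$$

By Lemma A.3 and (8),

$$
\mathbb E\operatorname{ld}(P_m/\lambda)\le\Big(1+\frac{4S}\lambda\Big)\delta_k+\frac2\lambda\,\mathbb E\operatorname{tr}B .
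$$

The coefficient of $\delta_m$ on the right of (9) is at most $1/2$. Hence

$$
\delta_m\le\Big(2\lambda+8+\frac{32S}\lambda+\frac{4S}{\lambda}\min\{m,45\ell\}\Big)\frac{J_m}m. \tag{10}
$$

For $\lambda=\min\{\sqrt{S\ell},m/2\}$, the bracket is at most $222\sqrt{S\ell}+424S\ell/m$. This proves the first bound in $\bar\kappa$.

It remains to prove the bound $88S$. If $m<8S$, take $\lambda=m/2$ in (10). The bracket is then at most $m+8+64S/m+8S\le88S$.

If $m\ge8S$, take $\lambda=4S$ and write $\log x=\log\min\{x,\lambda\}+\log_+(x/\lambda)$. The function $\log\min\{x,\lambda\}+\lambda/x$ is decreasing. So (9) also holds with $\operatorname{ld}(P_m/\lambda)$ replaced by $\operatorname{tr}\log_+((V_m+P_m)/\lambda)$. Lemma A.3 gives

$$
V_m+P_m\preceq4S\,\mathbf I+2P_k=\lambda\big(\mathbf I+P_k/(2S)\big).
$$

By (8), the replaced term has mean at most $\delta_k$. Therefore $\delta_m\le(8S+8)J_m/m$, which completes the proof. $\blacksquare$

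## Appendix B. Proof of Lemma 4.2

We first show that every design satisfies

$$
\Psi_{m+1}-\Psi_m\le\frac\kappa m\,\Psi_m. \tag{11}
$$

For $\eta>0$, take $X=(g,\Phi)$, $\Sigma_U=\operatorname{diag}(\eta,0)$ and $\Sigma_W=\operatorname{diag}(0,\mathbf I)$. This model lies in $\mathcal G(S,p)$. Let $f_n$ be the minimum in (5) for the meta-test task. Let $\bar f$ be the sum of the $m$-sample minima over the $N$ meta-training tasks. By (7), these are the Fisher informations, given the inputs, about the first coordinate of $U$. Hence

$$
I(U;\mathbf Z_{1:N})=\tfrac12\mathbb E\log(1+\eta\bar f),\qquad
\mathrm{HU}=\tfrac12\mathbb E\log\frac{1+\eta(\bar f+f_{m+1})}{1+\eta(\bar f+f_m)} .
$$

All these variables are bounded. Dividing the inequality of Definition 3.2 by $\eta/2$ and letting $\eta\to0$ gives (11).

Next we extend (11) to larger sample sizes. Let $n\ge m$ and condition on the first $n-m$ pairs $(g_i,\Phi_i)$. Their objective has the form $f^\circ+(h-h^\circ)^\top C^{-1}(h-h^\circ)$, with $f^\circ\ge0$ and $0\prec C\preceq\mathbf I$. Substituting $h=h^\circ+C^{1/2}h'$ shows that

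$$
\Psi_{n-m+j}=\mathbb E\big[f^\circ+\Psi_j'\big],
$$

where $\Psi'$ belongs to the design $(g-\Phi h^\circ,\ \Phi C^{1/2})$. Apply (11) to this design and average:

$$
\Psi_{n+1}-\Psi_n\le\frac\kappa m\,\mathbb E\Psi'_m\le\frac\kappa m\,\Psi_n .
$$

Thus $\Psi_{m+r}\le(1+\kappa/m)^r\Psi_m$, and the lemma follows. $\blacksquare$

## Appendix C. Proof of Theorem 4.3

Let $K_n$ be the Gram matrix of $n$ independent vectors, uniform on the sphere of squared radius $s$ in $\mathbb R^d$. Put $\psi_n=\mathbb E\operatorname{tr}(\mathbf I+K_n)^{-1}$. Then

$$
\psi_n\ge n-d,\qquad\text{and}\qquad\psi_n\le\frac{n(d-2)}{s\,(d-n-1)}\quad\text{for }1\le n\le d-2. \tag{12}
$$

The first bound holds because $K_n$ has rank at most $d$. For the second, $(K_n^{-1})_{ii}$ is the inverse squared distance of the $i$th vector from the span of the others. This squared distance is $s$ if $n=1$. Otherwise it is $s$ times a $\mathrm{Beta}\big(\frac{d-n+1}2,\frac{n-1}2\big)$ variable, whose reciprocal has mean $(d-2)/(d-n-1)$.

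Consider the design in which $\Phi$ has $p$ independent spherical rows with $s=S/p$, and $g$ is an independent vector of uniform signs. The minimum in (5) equals $\mathbf g^\top(\mathbf I+K_{pn})^{-1}\mathbf g$, where $\mathbf g$ stacks the $g_i$. Hence $\Psi_n=\psi_{pn}$. Adding zero rows shows that $\kappa$ is non-decreasing in $p$, so two cases suffice.

**Case $m\ge\sqrt S/8$, with $p=1$.** Let $j=\lceil m/\sqrt S\rceil$, so that $j\le m$ and $j\le9m/\sqrt S$. Take $d=m+1+j$. By (12),

$$
\Psi_m\le\frac{2m^2}{Sj}\le2j,\qquad\Psi_{d+4j}\ge4j .
$$

Lemma 4.2 with $\rho=2$ and $r=5j+1\le6j$ gives

$$
\kappa\ge\frac{m\log2}{6j}\ge\frac{\sqrt S}{80}.
$$

Since $S/m\le8\sqrt S$, the claim follows.

**Case $m<\sqrt S/8$, with $p=3$.** Take $d=3m+2$. By (12), $\Psi_m\le27m^2/S$ and $\Psi_{m+1}\ge1$. Lemma 4.2 with $r=1$ gives

$$
\kappa\ge\frac S{27m}-m\ge\frac S{47m}.
$$

Since $\sqrt S\le S/(8m)$, the claim follows. $\blacksquare$

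## Appendix D. Proof of Theorem 4.4

The upper bound is part of Theorem 4.1. For the lower bound, note that a design with $\Phi=0$ and $\|g\|=1$ has $\Psi_n=n$, so $\kappa\ge1$. We may therefore assume $S\ge16\pi$. Put $r=\lceil16\pi m/S\rceil\le m$ and $n=(m+r)^2$.

**The design.** Let $\mathcal H$ be the Hilbert space of functions from $(0,\pi/2)$ to $(\mathbb R^2)^{\otimes n}$ that are square integrable for the measure $\cos^r\!\alpha\,d\alpha$. For $A\subseteq[n]$, define $v_A\in\mathcal H$ as follows. The vector $v_A(\alpha)$ is the tensor product whose $x$th factor is $(1,0)$ if $x\in A$, and $(\cos\alpha,\sin\alpha)$ otherwise. All the $v_A$ have squared norm

$$
w=\int_0^{\pi/2}\cos^r\!\alpha\,d\alpha\le\int_0^\infty e^{-r\alpha^2/2}d\alpha=\sqrt{\frac{\pi}{2r}} .
$$

Let $\Pi_x$ be the orthogonal projection onto $(0,1)$ in the $x$th factor. Then $\Pi_xv_A=0$ for $x\in A$.

Write the affine hull of $\{v_A:|A|=m\}$ as $\mathcal A=v_*+\mathcal H_0$, where $\mathcal H_0$ is a finite-dimensional subspace and $v_*\perp\mathcal H_0$. Draw $x$ uniformly from $[n]$ and set

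$$
g=\Pi_xv_*,\qquad\Phi h=-\sqrt S\,\Pi_xh\quad(h\in\mathcal H_0).
$$

These vectors lie in $\Pi_x(\operatorname{span}\mathcal A)$, whose dimension is at most $\binom nm\le(4em)^m\le p$. We identify this space isometrically with a subspace of $\mathbb R^p$. Then $(g,\Phi)$ is a design, and

$$
g-\Phi h=\Pi_x\big(v_*+\sqrt S\,h\big).
$$

**Any $m$ samples can be fitted cheaply.** The sampled indices lie in some set $A$ of size $m$. The choice $h=(v_A-v_*)/\sqrt S$ makes all residuals zero. Hence $\Psi_m\le w/S$.

**No $m+r$ distinct samples can be fitted well.** Let $T\subseteq[n]$ have size $m+r$. For $x\in T$, define

$$
\zeta_x(\alpha)=\frac{2}{\sin\alpha}\,\Pi_xv_{T\setminus\{x\}}(\alpha).
$$

Then $\Pi_x\zeta_x=\zeta_x$ and $\|\zeta_x\|^2=4w$.

Let $|A|=m$ and $j=|T\setminus A|\ge r$. If $x\in T\cap A$, then $\langle\zeta_x,v_A\rangle=0$. If $x\in T\setminus A$, the symmetric difference of $A$ and $T\setminus\{x\}$ has $(j-r)+(j-1)$ elements. Each of them contributes a factor $\cos\alpha$ to the inner product, and the $x$th factor contributes $2\sin\alpha$. So

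$$
\langle\zeta_x,v_A\rangle=\int_0^{\pi/2}2\sin\alpha\,\cos^{2j-r-1}\!\alpha\,\cos^r\!\alpha\,d\alpha=\frac1j .
$$

It follows that $\sum_{x\in T}\langle\zeta_x,v\rangle=1$ for every $v=v_A$ with $|A|=m$, and hence for every $v\in\mathcal A$. By the Cauchy–Schwarz inequality,

$$
\sum_{x\in T}\|\Pi_xv\|^2\ge\frac1{4w(m+r)}\ge\frac1{8wm}\qquad\text{for all }v\in\mathcal A .
$$

Since $n=(m+r)^2$, the $m+r$ sampled indices are distinct with probability at least $1/2$. Thus $\Psi_{m+r}\ge1/(16wm)$. In particular $g$ is not almost surely zero, so $\Psi_m>0$.

**Conclusion.** Combining the two estimates,

$$
\frac{\Psi_{m+r}}{\Psi_m}\ge\frac S{16w^2m}\ge\rho:=\frac{Sr}{8\pi m}\ge2 .
$$

If $r=1$, Lemma 4.2 gives $\kappa\ge m\rho/2=S/(16\pi)$. If $r\ge2$, then $r\le32\pi m/S$, and the lemma gives $\kappa\ge S\log2/(32\pi)$. Both values exceed $S/150$. $\blacksquare$

## Appendix E. Proof of Proposition 5.1

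Use the notation of Appendix C with $d=m_0+2$ and $s=m_0^2$, and put

$$
i_n=\tfrac12\mathbb E\operatorname{ld}\big(\tfrac12(\mathbf I+K_n)^{-1}\big).
$$

On $[0,1]$ we have $0.4x\le\log(1+x/2)\le x/2$, so $\psi_n/5\le i_n\le\psi_n/4$. By (12), $i_{m_0}\le1/4$ and $i_{m_0+7}\ge1$. Consider the steps from $m_0$ until the sequence first reaches $1$. There are at most seven of them, so some $m\in\{m_0,\dots,m_0+6\}$ satisfies

$$
i_m<1,\qquad i_{m+1}-i_m\ge\tfrac3{28}>0.1 .
$$

Let the input be the row vector $X=(e_a,\sqrt2\,\phi)\in\mathbb R^{D+d}$. Here $e_a$ is a uniformly random standard basis vector of $\mathbb R^D$, and $\phi$ is an independent spherical vector of squared radius $s$. Take $\Sigma_U=\Sigma_W=\mathbf I$, so that the SNR is $2m_0^2+1$. Split $U=(U',U'')$ and $W=(W',W'')$ according to the two blocks.

Suppose that $n$ samples of a task have distinct indices $a$. Given the inputs, their targets have covariance $2\mathbf I+2K_n$ conditionally on $U$, and $3\mathbf I+2K_n$ conditionally on $U''$. On this event they therefore carry, on average, information $i_n$ about $U'$ given $U''$.

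Fix $N$, and let $\mathcal E$ be the event that all $Nm+m+1$ indices are distinct. It is independent of the vectors $\phi$, and $\mathbb P(\mathcal E)\to1$ as $D\to\infty$. On $\mathcal E$, different tasks involve disjoint coordinates of $U'$, so they are independent given $U''$ and the inputs. Hence

$$
\mathrm{HU}\ge I(Y;U'|X,\mathbf Z,\mathbf Z_{1:N},U'')\ge\mathbb P(\mathcal E)\,(i_{m+1}-i_m),
$$

which is at least $0.1$ for large $D$.

For the sensitivity, the chain rule and data processing give

$$
I(U;\mathbf Z_{1:N})\le I(U'';W''_{1:N})+N\,I(U';\mathbf Z|U'').
$$

The first term equals $\frac d2\log(1+N)\le\frac d2\sqrt N$, which is at most $N/2$ because $N\ge d^2$. In the second term, the information given the inputs is bounded uniformly in $D$, so $I(U';\mathbf Z|U'')\to i_m<1$. For large $D$ the total is at most $3N/2$. $\blacksquare$
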